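# A short proof of the dual sufficient optimality criterion for optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a direct proof of Młynarska's dual sufficient optimality criterion for a nonlinear optimal control problem. The criterion yields optimality among the admissible pairs that can be represented through a nearby dual arc. The proof differentiates one inner product: the increment of the state against the average of two dual arcs. It uses only the product rule and the fundamental theorem of calculus, and it adds no hypothesis. For data with the appropriate regularity we also deduce the first and second order dual conditions, the latter in a possibly smaller neighbourhood.

**Keywords:** optimal control, dual sufficient conditions, verification function, relative minimum.

## 1. Introduction

Fix an interval $[a,b]$, an initial state $r\in\mathbb R^n$ and a closed control set $U\subset\mathbb R^m$. Let $f$ and $g$ be defined on $[a,b]\times\mathbb R^n\times\mathbb R^m$, with values in $\mathbb R^n$ and $\mathbb R$ respectively, and let $l^0:\mathbb R^n\to\mathbb R$. Problem (C) is to

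$$\text{minimize}\quad J(x,u):=\int_a^b g(t,x(t),u(t))\,dt+l^0(x(b))$$

subject to

$$\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(a)=r,\qquad u(t)\in U\ \text{ a.e.} \tag{1}$$

Here $u$ is Lebesgue measurable and $x$ is an *arc*, that is, an absolutely continuous map from $[a,b]$ to $\mathbb R^n$.

The main theorem of Młynarska (2001), Theorem 2.1, is a sufficient criterion for (C) in which states near a reference trajectory $\bar x$ are written in terms of a dual variable $p$ as $x=\bar x-Q(p-\bar p)$. It is a counterpart of the conditions of Zeidan (1984a, b) within the dual dynamic programming of Nowakowski (1992). The only proof of it known to us is the original one, which has three stages. First, (C) is replaced by a generalized problem of Bolza with an extended-valued Lagrangian. Next, results of Rockafellar (1971, 1973) show that this Lagrangian is measurable. Finally, the hypotheses are translated into those of a sufficiency theorem of Młynarska (2000), which rests on the dual Hamilton–Jacobi inequality. Galewska (2003) also works through that inequality, for Bolza problems in Hilbert space.

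There is an older and more elementary way to prove sufficiency, used by Mangasarian (1966) and by Leitmann and Stalford (1971). One bounds the increment of the running cost from below by the derivative of $\langle\bar p,x-\bar x\rangle$, and integrates. Krotov (1996) gives an account of the general method of verification functions to which this belongs.

We show that the elementary argument proves the dual criterion once $\bar p$ is replaced by the average $\frac12(p+\bar p)$. All three stages of the original proof then become unnecessary. The criterion is Młynarska's and the verification principle is classical; the contribution of this note is the proof by averaging, given in Section 2. Sections 3 and 4 derive the first and second order conditions from the criterion and play no part in its proof.

## 2. Direct proof of the dual criterion

DEFINITION 2.1 *An arc $x$ and a measurable control $u$ form an admissible pair when* (1) *holds.*

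Throughout the paper we fix an admissible pair $(\bar x,\bar u)$ of finite cost, an arc $\bar p$, a number $\varepsilon>0$ and a function $Q:[a,b]\to\mathbb R^{n\times n}$ such that

(A) $Q$ is differentiable almost everywhere, $Q(t)$ is symmetric for almost all $t$, and $Q(b)$ is nonsingular.

DEFINITION 2.2 *The class $\mathcal R_\varepsilon$ is the set of admissible pairs $(x,u)$ such that, for some arc $p$ and all $t\in[a,b]$,*

$$|p(t)-\bar p(t)|<\varepsilon,\qquad x(t)=\bar x(t)-Q(t)\,(p(t)-\bar p(t)). \tag{2}$$

*We call $(\bar x,\bar u)$ a strong minimum relative to $\mathcal R_\varepsilon$ if $J(x,u)\ge J(\bar x,\bar u)$ throughout this class.*

This is the class denoted by R in Młynarska (2001). So that the cost has a meaning, we always assume that

(H1) the function $t\mapsto g(t,x(t),u(t))$ is measurable for each $(x,u)\in\mathcal R_\varepsilon$.

This follows from the joint measurability of $g$ (Lebesgue in $t$, Borel in $(x,u)$) required in the original theorem. From now on we usually omit the argument $t$ of functions of time.

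THEOREM 2.1 (Młynarska, 2001) *In addition to* (A) *and* (H1), *suppose that:*

(i) *for almost all $t$, all $q\in\mathbb R^n$ with $|q|<\varepsilon$ and all $u\in U$, the points $p=\bar p+q$ and $x=\bar x-Qq$ satisfy*

$$
\begin{aligned}
&g(t,x,u)-g(t,\bar x,\bar u)-\langle p,f(t,x,u)\rangle+\langle\bar p,f(t,\bar x,\bar u)\rangle+\langle\dot{\bar p},Qq\rangle\\
&\qquad\ge-\langle\dot{\bar x},q\rangle+\tfrac12\langle q,\dot Qq\rangle;
\end{aligned}
$$

(ii) *whenever $d=-Q(b)q$ with $|q|<\varepsilon$,*

$$l^0(\bar x(b)+d)-l^0(\bar x(b))\ge-\langle\bar p(b),d\rangle+\tfrac12\langle d,Q^{-1}(b)d\rangle .$$

*Then $(\bar x,\bar u)$ is a strong minimum relative to $\mathcal R_\varepsilon$.*

**Proof.** Take $(x,u)\in\mathcal R_\varepsilon$ and an arc $p$ as in (2). Put $q:=p-\bar p$, $y:=x-\bar x=-Qq$ and

$$\varphi:=\big\langle\tfrac12(p+\bar p),\,y\big\rangle .$$

As an inner product of two arcs, $\varphi$ is absolutely continuous. Since $y(a)=0$, we have $\varphi(a)=0$.

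Almost everywhere, $\dot y=-\dot Qq-Q\dot q$ and $Q$ is symmetric. Taking the inner product with $q$ gives

$$\langle q,\dot Qq\rangle=\langle\dot q,y\rangle-\langle q,\dot y\rangle. \tag{3}$$

In (i), replace the two values of $f$ by $\dot x$ and $\dot{\bar x}$, and then use (3). For almost all $t$ we obtain

$$
\begin{aligned}
g(t,x,u)-g(t,\bar x,\bar u)
&\ge\langle p,\dot y\rangle+\langle\dot{\bar p},y\rangle+\tfrac12\langle q,\dot Qq\rangle\\
&=\langle p-\tfrac12q,\dot y\rangle+\langle\dot{\bar p}+\tfrac12\dot q,y\rangle=\dot\varphi,
\end{aligned}
\tag{4}
$$

because $p-\frac12q=\bar p+\frac12q=\frac12(p+\bar p)$. In particular $g(t,x,u)$ has an integrable minorant, so $J(x,u)$ is well defined in $(-\infty,+\infty]$.

In (ii), take $d=y(b)$. Then $Q^{-1}(b)d=-q(b)$, and so

$$l^0(x(b))-l^0(\bar x(b))\ge-\langle\bar p(b)+\tfrac12q(b),\,y(b)\rangle=-\varphi(b). \tag{5}$$

Integrating (4) and adding (5) gives

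$$J(x,u)-J(\bar x,\bar u)\ge\varphi(b)-\varphi(a)-\varphi(b)=0. \qquad ■$$

Theorem 2.1 contains the original statement in full. (In the first term of the printed condition (i), $x(t)$ is a misprint for $\bar x(t)$.) The conclusions are the same. The original imposes (i) and (ii) on the larger set of points $p$ lying within $\varepsilon$ of $\bar p(s)$ for some $s\in[a,b]$. It also assumes that $f$ is continuous and $g$ is lower semicontinuous in $(x,u)$, neither of which was used above.

Where $Q$ is invertible, $\varphi=\langle\bar p,y\rangle-\frac12\langle y,Q^{-1}y\rangle$, a quadratic verification function of the kind used by Zeidan (1984a, b). However, (A) allows $Q$ to be singular on $[a,b)$ and even discontinuous. The averaged form does not contain $Q$, so its absolute continuity is automatic.

## 3. First order dual conditions

We now pass from the criterion to conditions on derivatives. The plan is that of Młynarska (2001), who follows Zeidan (1984b), with the one-variable argument written out in place of a lemma of Zeidan (1984a).

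Fix $t$ outside a null set, so that $\dot{\bar x}=f(t,\bar x,\bar u)$, $\bar u\in U$, $Q$ is symmetric, and $\dot{\bar p}$ and $\dot Q$ exist. For $|q|<\varepsilon$ we continue to write $p=\bar p+q$ and $x=\bar x-Qq$, and we set

$$G(q,u):=\langle p,f(t,x,u)\rangle-g(t,x,u)+\tfrac12\langle q,\dot Qq\rangle-\langle\dot{\bar x}+Q\dot{\bar p},q\rangle .$$

Up to its last term, this is Młynarska's auxiliary function $F$. Condition (i) says precisely that

$$G(q,u)\le G(0,\bar u)\qquad\text{for }|q|<\varepsilon,\ u\in U. \tag{6}$$

The case $q=0$ is the maximum condition:

(a) for almost all $t$, the point $\bar u$ maximizes $u\mapsto\langle\bar p,f(t,\bar x,u)\rangle-g(t,\bar x,u)$ over $U$.

For an $n\times n$ matrix $\alpha$ and a vector $\beta\in\mathbb R^n$, let

$$E(q,u;\alpha,\beta):=\langle f(t,x,u)-Q\alpha^Tp+Q\beta+\dot Qq-\dot{\bar x}-Q\dot{\bar p},\,q\rangle .$$

Put $T:=\{(t,\bar x(t)-Q(t)q):t\in[a,b],\ |q|<\varepsilon\}$. The sections of $T$ need not be open, so we impose regularity near their points, which ensures that the derivatives below are defined. The first hypothesis is:

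(H2) for $(t,x)\in T$ and $u\in U$, the functions $f(t,\cdot,u)$ and $g(t,\cdot,u)$ are Lipschitz near $x$.

The symbol $\partial$ denotes Clarke's generalized Jacobian or gradient. We use the following case of the chain rule (Clarke, 1983, Section 2.6). If $h:\mathbb R^n\to\mathbb R^k$ is Lipschitz near $z$ and $s\mapsto h(z+sw)$ is differentiable at $0$, then its derivative there equals $\alpha w$ for some $\alpha\in\partial h(z)$.

THEOREM 3.1 *Let* (A), (H1), (H2), (a) *and* (ii) *hold. Suppose that, for almost all $t$, all $|q|<\varepsilon$ and all $u\in U$,*

$$E(q,u;\alpha,\beta)\le0\qquad\text{whenever }\ \alpha\in\partial_xf(t,x,u),\ \ \beta\in\partial_xg(t,x,u).$$

*Then $(\bar x,\bar u)$ is a strong minimum relative to $\mathcal R_\varepsilon$.*

**Proof.** The function $\gamma(s):=G(sq,u)$ is Lipschitz on $[0,1]$. For almost all $s$, the chain rule gives $s\gamma'(s)=E(sq,u;\alpha,\beta)$, where $\alpha$ and $\beta$ are generalized derivatives of $f$ and $g$ at $(t,\bar x-sQq,u)$. Hence $\gamma$ is nonincreasing. By (a),

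$$G(q,u)\le G(0,u)\le G(0,\bar u).$$

This is (6), and Theorem 2.1 applies. ■

For smooth data the control can be varied as well. Assume that

(H3) $U$ is convex and, for $(t,x)\in T$ and $u\in U$, the functions $f(t,\cdot,\cdot)$ and $g(t,\cdot,\cdot)$ are $C^1$ near $(x,u)$.

Then $E(q,u;f_x,g_x)=\langle G_q(q,u),q\rangle$ and $G_u(q,u)=f_u^Tp-g_u$, with the derivatives of $f$ and $g$ taken at $(t,x,u)$. Moreover, (a) implies

$$\langle G_u(0,\bar u),u-\bar u\rangle\le0\qquad\text{for }u\in U. \tag{7}$$

THEOREM 3.2 *Let* (A), (H1), (H3), (a) *and* (ii) *hold. Suppose that, for almost all $t$, all $|q|<\varepsilon$ and all $u\in U$,*

$$E(q,u;f_x,g_x)+\langle G_u(q,u)-G_u(0,\bar u),\,u-\bar u\rangle\le0. \tag{8}$$

*Then $(\bar x,\bar u)$ is a strong minimum relative to $\mathcal R_\varepsilon$.*

**Proof.** Let $v:=u-\bar u$ and $\gamma(s):=G(sq,\bar u+sv)$. Applying (8) at $(sq,\bar u+sv)$ and then (7), we get

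$$s\gamma'(s)\le s\langle G_u(0,\bar u),v\rangle\le0\qquad\text{for }0<s\le1.$$

Thus $\gamma(1)\le\gamma(0)$. This is (6), and Theorem 2.1 applies. ■

## 4. Second order dual conditions

The second order conditions make $G$ concave for small $q$, which leads directly to (6). We assume that

(H4) $f$ and $g$, together with their first and second derivatives in $(x,u)$, are continuous on a neighbourhood of $T\times U$ in $[a,b]\times\mathbb R^n\times\mathbb R^m$.

Put $L(t,x,u):=g(t,x,u)-\langle\bar p(t),f(t,x,u)\rangle$, and define at $(t,\bar x(t),u)$ the matrices

$$W:=L_{xx},\qquad S:=L_{ux},\qquad R:=L_{uu},\qquad A:=f_x,\qquad B:=f_u .$$

Recall that if $Q$ is Lipschitz on $[a,b]$, then $\partial Q$ has a compact graph, and $\dot Q(t)\in\partial Q(t)$ wherever the derivative exists (Clarke, 1983, Section 2.6).

THEOREM 4.1 *Let $U$ be compact and convex, let $Q$ be Lipschitz, and let* (A), (H1), (H4), (a) *and* (ii) *hold. Suppose also that:*

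(b) $-\dot{\bar p}=f_x^T(t,\bar x,\bar u)\bar p-g_x(t,\bar x,\bar u)$ *almost everywhere;*

(c) *for all $t\in[a,b]$, $u\in U$ and $\eta\in\partial Q(t)$, the matrices $R$ and*

$$M:=-\eta+AQ+QA^T+QWQ-K^TRK,\qquad\text{where }K:=R^{-1}(SQ+B^T),$$

*are positive definite.*

*Then $(\bar x,\bar u)$ is a strong minimum relative to $\mathcal R_\delta$ for some $\delta\in(0,\varepsilon]$.*

**Proof.** The term of $G$ containing $\dot{\bar x}$ and $\dot{\bar p}$ is linear in $q$. Hence the Hessian of $-G$ in $(q,u)$ has the form $D(t,\dot Q(t),q,u)$, where $D(t,\eta,q,u)$ is continuous in all its arguments. At $q=0$, the quadratic form of $D$ on a vector $(w,v)$ is

$$
\begin{aligned}
&\langle w,(-\eta+AQ+QA^T+QWQ)w\rangle-2\langle v,(SQ+B^T)w\rangle+\langle v,Rv\rangle\\
&\qquad=\langle w,Mw\rangle+\langle v-Kw,R(v-Kw)\rangle .
\end{aligned}
$$

By (c), this form is positive definite for $t\in[a,b]$, $\eta\in\partial Q(t)$ and $u\in U$. These triples form a compact set, so there is a single $\delta\in(0,\varepsilon]$ such that $D$ remains positive definite for $|q|<\delta$. Thus $G$ is concave on $\{|q|<\delta\}\times U$ for almost all $t$.

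By (1) and (b), $G_q(0,\bar u)=-Q(f_x^T\bar p-g_x+\dot{\bar p})=0$. Concavity and (7) now give

$$G(q,u)\le G(0,\bar u)+\langle G_u(0,\bar u),u-\bar u\rangle\le G(0,\bar u)$$

for $|q|<\delta$ and $u\in U$. Apply Theorem 2.1 with $\delta$ in place of $\varepsilon$. ■

In Młynarska (2001), the radius is also decreased in the proof of Theorem 4.1, although the statement does not record this. The decrease cannot be avoided. Take $n=m=1$, $[a,b]=[0,1]$, $r=0$, $U=[-1,1]$ and

$$f=u,\qquad g=\tfrac12u^2+x^2-10x^4,\qquad l^0=\tfrac12x^2 .$$

With $\bar x=\bar u=\bar p=0$ and $Q=1$ we have $R=M=1$, and the hypotheses of Theorem 4.1 hold for $\varepsilon=2$. Yet the pair $x(t)=t$, $u(t)=1$ belongs to $\mathcal R_2$ and has cost $-\frac23<0=J(\bar x,\bar u)$. Theorems 2.1, 3.1 and 3.2 require no such decrease.
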